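# Approximating trustable SHAP scores at the optimal rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrected SHAP scores are the Shapley values of the game whose winning coalitions are the weak abductive explanations of a prediction. They vanish exactly on the irrelevant features. However, they are #P-hard to compute even for decision trees, and existing estimators have additive error, so that a relevant feature can be reported as unimportant. This paper determines the cost of *relative* error. Given the contrastive explanations that contain a feature, each of size at most $k$, its score can be approximated in time $c^k$ times a polynomial, for every $c>e^{1/e}\approx1.4447$. No smaller base is possible with oracle access to the model. As a result, decision trees of logarithmic depth admit a fully polynomial randomized approximation scheme. Under the exponential time hypothesis, logarithmic depth is the limit. Moreover, a smaller base for decision trees would give exponentially faster refutation of random SAT formulas. The paper also proves that, among characteristic functions defined from the distribution of the model's output, the corrected scores are the only ones, up to scaling, that ignore irrelevant features.

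## 1 Introduction

SHAP scores (Lundberg and Lee 2017) are a standard means of attributing a prediction to features. Even when computed exactly, they can rank a feature that occurs in no explanation above one that occurs in all of them (Huang and Marques-Silva 2024). Létoffé, Huang, and Marques-Silva (2025) traced this defect to the characteristic function, and replaced the expected prediction with the indicator of weak abductive explanations. The resulting *corrected* SHAP score is zero if and only if the feature is irrelevant.

This guarantee concerns exact values, which are #P-hard to compute already for decision trees (Huang and van Bremen 2026). Estimation by sampling permutations (Marques-Silva, Huang, and Létoffé 2025) loses the guarantee, because relevant features can have scores far below the sampling error. An estimate with small relative error would retain it, and would also order correctly any two features whose scores are not nearly tied. This raises the question of when such estimates can be obtained, and at what cost.

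**Contributions.** The main result is a relative-error algorithm whose running time is exponential only in the size $k$ of the contrastive explanations that contain the feature, with any base above $e^{1/e}$ (Theorem 2). A matching bound of $\Omega(e^{k/e})$ oracle calls holds unconditionally (Theorem 3). For decision trees of size $s$ and depth $d$, the paper obtains the following picture (Corollary 1 and Theorem 4).

| Trees | Cost of relative error | Assumption |
|---|---|---|
| all | $c^d s^{O(1)}$ for every $c>e^{1/e}$ | none |
| $d=O(\log s)$ | polynomial | none |
| any depth bound $\omega(\log s)$ | not polynomial | ETH |
| all | not $c^d s^{O(1)}$ for any $c<e^{1/e}$ | hardness of random SAT |
| all | not polynomial, even for a factor $2^{\Omega(s)}$ | P ≠ NP |

Furthermore, the lower bounds cannot be avoided by using another statistic of the model's output as the characteristic function (Theorem 1).

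**Related work.** Huang and van Bremen (2026) compute corrected scores of decision trees exactly, with model counters. Relative-error schemes for Shapley values are known for supermodular games (Liben-Nowell et al. 2012), matching games (Aziz and de Keijzer 2014) and fixed conjunctive queries (Livshits et al. 2021). These schemes sample permutations, and rely on non-zero values being large. For $m$ features, that argument gives time $m^{O(k)}$, which is $s^{O(\log s)}$ for balanced trees. Arenas, Rodriguez-Reveco, and Schild (2027) prove that no score linear in the classifier vanishes exactly on the irrelevant features; Theorem 1 concerns a class that includes non-linear scores. Scores outside that class can respect relevancy and be tractable for trees (Huang, Létoffé, and Marques-Silva 2025), but they are the values of a different game.

The algorithm combines the coverage decomposition of Karp, Luby, and Madras (1989) with multilevel splitting (Kahn and Harris 1951), which has been applied to network reliability (Botev et al. 2013). Its analysis uses a hypercontractive inequality for non-increasing functions. The idea of restricting hypercontractivity to such functions comes from Nourdin, Peccati, and Yang (2020), who treat the Ornstein–Uhlenbeck semigroup on Poisson space. The inequality needed here concerns a one-sided operator, and is proved by the method of Gross (1975). Chang (2026) gives a different hypercontractive argument with a one-sided operator.

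**Organization.** Section 2 fixes notation. Section 3 shows why additive estimates are unsatisfactory, and Section 4 characterizes the corrected scores. Section 5 describes the new estimator, and Section 6 gives the complexity results. The proofs are collected in the Appendix.

## 2 Preliminaries

**Explanation problems.** The features are $\mathcal F=\{1,\dots,m\}$. Each has a finite domain, and feature space $\mathbb F$ is the product of the domains, with the uniform distribution. An explanation problem consists of a model $\tau:\mathbb F\to\mathbb T$ and a sample $(\mathbf v,q)$, where $q=\tau(\mathbf v)$. The value $q$ determines a set $\Sigma_q\ni q$ of *similar* outputs, and all other outputs are *distinguishable*. For classification $\Sigma_q=\{q\}$, and for regression $\Sigma_q$ is an interval. Some point is assumed to have a distinguishable output.

**Abductive and contrastive explanations.** A set $S\subseteq\mathcal F$ is a weak abductive explanation (WAXp) if $\tau(\mathbf x)\in\Sigma_q$ whenever $\mathbf x_S=\mathbf v_S$. It is a weak contrastive explanation (WCXp) if $\mathcal F\setminus S$ is not a WAXp. Both properties are preserved by supersets. The minimal such sets are the AXps and the CXps. A feature is *relevant* if it occurs in some AXp or, equivalently, in some CXp. Feature $i$ is *pivotal* for $S$ if $S\cup\{i\}$ is a WCXp and $S$ is not.

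**Corrected SHAP scores.** The score of $i$ for a characteristic function $\upsilon:2^{\mathcal F}\to\mathbb R$ is
$$\sum_{S\subseteq\mathcal F\setminus\{i\}}\frac{|S|!\,(m-|S|-1)!}{m!}\,\big(\upsilon(S\cup\{i\})-\upsilon(S)\big).$$
The corrected score $\mathsf{Sc}_A(i)$ uses the indicator $\upsilon_a$ of the WAXps. The indicator of the WCXps gives the same score (Létoffé, Huang, and Marques-Silva 2025).

**Random subsets.** Give the elements of a finite set $U$ independent uniform labels in $[0,1]$, and let $X_p$ be the set of elements with label at most $p$. We write $\|W\|_a=\mathbf E[|W|^a]^{1/a}$, and
$$I_k(j):=\int_0^1p^{k-1}(1-p)^j\,dp=\frac1k\binom{k+j}{k}^{-1}.\tag{1}$$
Expressing the Shapley weights by (1) gives the formula of Owen (1972), in which $U=\mathcal F\setminus\{i\}$:
$$\mathsf{Sc}_A(i)=\int_0^1\mathbf P(i\text{ is pivotal for }X_p)\,dp.\tag{2}$$

**Decision trees (DTs).** Each internal node of a DT tests one feature. The size $s$ is the number of nodes, and $d$ is the depth. Untested features do not affect the scores, so we take $m\le s$. A DT is *boolean* if its features and outputs are.

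**Approximation.** An estimate of $x\ge0$ has *relative error* $\varepsilon$ if it lies in $[(1-\varepsilon)x,(1+\varepsilon)x]$. It is a *$\Gamma$-approximation* if it lies in $[x/\Gamma,\Gamma x]$. Randomized algorithms must succeed with probability $2/3$, which can be amplified by taking medians. An FPRAS attains relative error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. The exponential time hypothesis (ETH) is used in its randomized form: for some $\zeta>0$, 3-SAT on $n$ variables has no randomized algorithm of time $O(2^{\zeta n})$ (Impagliazzo and Paturi 2001).

## 3 Unsatisfactory Estimates

**Case study: address trees.** Let $k>r\ge1$. Let $\mathcal H$ be a family of fewer than $2^r$ non-empty subsets of a set $U$, each of size at most $\ell$. Give the members of $\mathcal H$ distinct addresses in $\{0,1\}^r\setminus\{1^r\}$. The boolean DT $T(\mathcal H,r,k)$ has the features $1,\dots,k$ and one further feature for each element of $U$. It reads an address from features $1,\dots,r$, and continues as follows.

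- At address $1^r$, it predicts 1 iff features $r+1,\dots,k$ all equal 1.
- At the address of $H\in\mathcal H$, it predicts 1 iff all features in $H$ equal 1.
- At any other address, it predicts 0.

The sample is $(\mathbf 0,0)$. Let $P_{\mathcal H}(p)$ be the probability that $X_p\subseteq U$ contains no member of $\mathcal H$.

**Proposition 1.** *The tree $T(\mathcal H,r,k)$ has depth at most $\max\{k,r+\ell\}$ and size between $2^r$ and $O(2^r\ell+k)$. Moreover, $\mathsf{Sc}_A(k)=\int_0^1p^{k-1}P_{\mathcal H}(p)\,dp$.*

**Analysis.** Take $k=d$ and $r=d-1$, and let $\mathcal H$ consist of $2^{d-1}-1$ singletons. The tree has depth $d$, feature $d$ is relevant, and its score is $I_d(2^{d-1}-1)=2^{-\Theta(d^2)}$. At depth 8 this is below $10^{-13}$. Thus, even on balanced trees, permutation sampling needs $s^{\Omega(\log s)}$ samples before it stops declaring a relevant feature unimportant.

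## 4 Uniqueness of the Characteristic Function

One may hope that a smoother characteristic function avoids this difficulty. Let $\mu_S$ be the distribution of $\tau(\mathbf x)$ given $\mathbf x_S=\mathbf v_S$. Call $\upsilon$ *distributional* if a single map $\Phi$ satisfies $\upsilon(S)=\Phi(\mu_S,\mu_\emptyset,q)$ in all explanation problems. No regularity of $\Phi$ is required. Examples are the expected value, the expected similarity and $\upsilon_a$, as well as variances, quantiles, entropies and divergences from $\mu_\emptyset$.

**Theorem 1.** *Let $\upsilon$ be distributional, and suppose that irrelevant features have score 0 in all problems with two features. Then, in every explanation problem,*
$$\upsilon(S)=\upsilon(\emptyset)+\big(\upsilon(\mathcal F)-\upsilon(\emptyset)\big)\,\upsilon_a(S).$$

Hence the scores of such a function are either all zero or, once normalized to sum to 1, equal to $\mathsf{Sc}_A$.

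## 5 A New Estimator

Let $\mathbb C_i$ be the set of CXps that contain feature $i$, and let $L=|\mathbb C_i|$. The main result is the following.

**Theorem 2.** *Suppose that $\mathbb C_i$ is given, that its members have size at most $k$, and that an oracle decides whether a set is a WCXp. Let $0<\varepsilon<1$ and $R=2m(L+1)/\varepsilon$. A randomized algorithm estimates $\mathsf{Sc}_A(i)$ with relative error $\varepsilon$, with time and number of oracle calls at most*
$$\exp\!\Big(\frac ke+O\big(\sqrt{k\ln R}\big)\Big)\,R^{O(1)}.$$
*This is $c^kR^{O(1)}$ for every fixed $c>e^{1/e}$. In every run, the output is 0 iff $i$ is irrelevant.*

Only the monotonicity of the WCXp predicate is used. The theorem therefore applies to the Shapley–Shubik index of any simple game, given the minimal winning coalitions that contain the player. In particular, AXps can replace CXps.

**One term per contrastive explanation.** For $C\in\mathbb C_i$ and $Y\subseteq\mathcal F\setminus C$, define
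$$g_C(Y):=\begin{cases}0&\text{if }(C\setminus\{i\})\cup Y\text{ is a WCXp},\\[2pt] 1/|\{C'\in\mathbb C_i: C'\subseteq C\cup Y\}|&\text{otherwise.}\end{cases}$$

**Proposition 2.** *Each $g_C$ is non-increasing, takes values in $\{0\}\cup[1/L,1]$, and satisfies $g_C(\emptyset)=1$. With $X_p$ a random subset of $\mathcal F\setminus C$,*
$$\mathsf{Sc}_A(i)=\sum_{C\in\mathbb C_i}\int_0^1p^{|C|-1}\,\mathbf E[g_C(X_p)]\,dp.$$

The terms are positive, so it suffices to estimate each one. Fix $C$, and in the description of the estimator let $k=|C|$. Put $U=\mathcal F\setminus C$, $g=g_C$, $G(p)=\mathbf E[g(X_p)]$ and
$$Z:=\int_0^1kp^{k-1}G(p)\,dp.$$
The function $G$ is non-increasing, and $G(p)\ge(1-p)^{m-k}$. Therefore,
$$p^kG(p)\le Z\quad\text{for all }p,\qquad\text{and}\qquad 2^{-m}\le Z\le1.\tag{3}$$

**Splitting.** The estimator lets $p$ grow, and replicates the random sets that still satisfy $g>0$. Put $\eta=\varepsilon/10$ and $\theta=1-\eta/k$. Let $J$ be the least integer with $\theta^{J-1}\le\eta/m$, so that $J=O((k/\eta)\log(m/\eta))$. Set $p_0=0$, set $p_j=\theta^{J-j}$ for $1\le j\le J$, and let
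$$Z^-:=\sum_{j=1}^J(p_j^k-p_{j-1}^k)\,G(p_j).$$
The procedure takes an integer $N\ge1$ and a guess $z>0$ for $Z$. Let $N_0=1$, and for $j\ge1$ let $N_j$ be the least power of two that is at least $N\max\{1,p_j^k/z\}$.

> **Procedure Split$(N,z)$.**
> 1. Level 0 has a single node, which holds $\emptyset$.
> 2. For $j=1,\dots,J$, every node of level $j-1$ whose set $Y$ has $g(Y)>0$ receives $N_j/N_{j-1}$ children. Each child adds to $Y$ each element of $U\setminus Y$ with probability $(p_j-p_{j-1})/(1-p_{j-1})$. All choices are independent.
> 3. Let $\hat G_j$ be the sum of $g$ over the nodes of level $j$, divided by $N_j$. Return $\hat Z=\sum_{j=1}^J(p_j^k-p_{j-1}^k)\,\hat G_j$.

**Properties of the estimator.** By (3), the replication never produces too many nodes. The difficulty is that nodes with a common ancestor are correlated, and most of $Z$ could come from rare ancestors. The next inequality limits this effect.

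**Proposition 3.** *Let $g:2^U\to[0,\infty)$ be any non-increasing function, let $0<r\le p\le1$, and let $\delta>0$. Then*
$$\big\|\mathbf E[g(X_p)\mid X_r]\big\|_{1+\delta}\le\|g(X_p)\|_{1+\delta r/p}.$$

As a consequence, ancestors at density $\rho p$ require $N$ to be about $\rho^{-\rho k}$. The worst case is $\rho=1/e$, which explains the base $e^{1/e}$.

**Proposition 4.** *Let $z\ge Z$ and $0<\delta\le1$. Then:*

1. *$(1-2\eta)Z\le Z^-\le Z$.*
2. *The expected number of nodes created in step 2 is at most $4NLJ$.*
3. *$\|\hat Z-Z^-\|_{1+\delta}\le2J^2z\,\big(e^{(1+\delta)k/e}/N\big)^{\delta/(1+\delta)}$.*

The algorithm of Theorem 2 runs Split with $z=1,\frac12,\frac14,\dots$, until the estimate is comparable with $z$.

**Optimality.** The base cannot be improved, even when $L=1$.

**Theorem 3.** *Let $k\ge3$. In the setting of Theorem 2, every randomized 2-approximation algorithm makes at least $\frac13e^{(k-6)/e}$ oracle calls in the worst case. This holds for monotone boolean classifiers with $m=O(k^3)$ and $L=1$.*

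## 6 Complexity of Approximating Corrected SHAP Scores

**Tractable cases.** For DTs, the oracle and the list of CXps are available in polynomial time. The same is true of the *sample-based* scores of Marques-Silva, Huang, and Létoffé (2025), where the quantifier in the definition of a WAXp ranges over the rows of a dataset. These scores are defined for arbitrary models.

**Corollary 1.** *Fix $c>e^{1/e}$.*

1. *For a DT, relative error $\varepsilon$ is attained in time $c^d(s/\varepsilon)^{O(1)}$. In particular, DTs of depth $O(\log s)$ admit an FPRAS.*
2. *For sample-based scores with $s$ rows and $m$ features, relative error $\varepsilon$ is attained in time $1.28^m(ms/\varepsilon)^{O(1)}$.*

**Intractable cases.** The FPRAS cannot be replaced by an exact algorithm. It also has no analogue for the corrected Banzhaf score $\mathbf P(i\text{ is pivotal for }X_{1/2})$. The first claim below adapts the interpolation argument of Huang and van Bremen (2026) to balanced trees.

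**Proposition 5.** *For boolean DTs of depth at most $\log_2s+2$, computing $\mathsf{Sc}_A$ is #P-hard, and the corrected Banzhaf score has no FPRAS unless NP = RP.*

The last result concerns the dependence on depth. A *random $w$-CNF of density $\Delta$* has $n$ variables and $\lceil\Delta2^wn\rceil$ independent clauses, each made of $w$ independent uniform literals. For $\Delta>\ln2$ it is unsatisfiable with high probability. A randomized algorithm *refutes* these formulas if it accepts every satisfiable formula with probability at least $2/3$, and rejects a $1-o(1)$ fraction of all formulas with probability at least $2/3$.

**Theorem 4.** *The following hold for $\mathsf{Sc}_A$ on boolean DTs.*

1. *For some $\gamma>0$, computing a $2^{\gamma s}$-approximation is NP-hard.*
2. *Under ETH, for every $D$ there is $K$ such that no randomized algorithm of time $O(s^D)$ gives a 2-approximation on trees of depth at most $K\log_2s$.*
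3. *Suppose that a randomized algorithm gives a 2-approximation in time $c^ds^{O(1)}$, for some $c<e^{1/e}$. Then there is $\zeta>0$ such that, for all $w\ge3$ and $\Delta>\ln2$, random $w$-CNFs of density $\Delta$ can be refuted in time $O(2^{(1-\zeta)n})$.*

Item 1 is tight up to the value of $\gamma$, since non-zero scores are at least $2^{-m}/m$. Item 2 excludes time $2^{o(d)}s^{O(1)}$, and it excludes an FPRAS under any depth bound that is $\omega(\log s)$. In item 3, the point is that $\zeta$ does not depend on $w$. To our knowledge, the savings of the best algorithms for random $w$-SAT tend to 0 as $w$ grows (Lincoln and Yedidia 2020; Vyas and Williams 2021).

## 7 Conclusions

Corrected SHAP scores are the only distributional scores, up to scaling, that respect feature relevancy. This paper shows that they can be estimated without losing that property, at an exponential cost of $e^{1/e}$ per feature of a contrastive explanation. For decision trees this gives polynomial time at logarithmic depth and, under ETH, no further.

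The base is optimal unconditionally in the oracle model. For decision trees its optimality rests on an average-case assumption, and deriving it from a worst-case assumption remains open. The polynomial factors have not been optimized, and their degree grows as $c$ approaches $e^{1/e}$.

## Appendix: Proofs

### Proof of Proposition 1

The bounds on depth and size follow from the construction. Let $C=\{1,\dots,k\}$. A set is a WCXp iff it contains $C$, or it contains some $H\in\mathcal H$ together with the positions of the ones in the address of $H$. Since $k>r$, feature $k$ plays no role in the second condition. Hence $k$ is pivotal for a set $S\not\ni k$ iff $S\supseteq C\setminus\{k\}$ and $S\cap U$ contains no member of $\mathcal H$. Now apply (2). ∎

### Proof of Theorem 1

Fix an explanation problem. Put $\mu=\mu_\emptyset$ and $\Psi(\nu)=\Phi(\nu,\mu,q)$, and let $\mathbf 1_q$ be the point mass at $q$. Call a distribution *admissible* if it has rational probabilities, gives positive mass to $q$, and is supported within the support of $\mu$. Every $\mu_S$ is admissible.

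Let $\nu_1,\nu_2$ be admissible, with $\nu_1(\Sigma_q)=1$ and $\nu_2(\Sigma_q)<1$. Take a common multiple $n$ of the denominators of $\mu,\nu_1,\nu_2$, so large that $\mu(y)n^2\ge2n$ for every $y$ in the support of $\mu$. Fill an $n\times n$ table as follows. Put $q$ in cell $(1,1)$. Complete the first row so that it has distribution $\nu_1$, and the first column so that it has distribution $\nu_2$. Fewer than $2n$ cells have been used, so the other cells can be filled to give the whole table distribution $\mu$.

The table is a model with two features. For the sample $((1,1),q)$, the only AXp is $\{1\}$. So feature 2 has score 0, which means that
$$\Psi(\nu_2)-\Psi(\mu)+\Psi(\mathbf 1_q)-\Psi(\nu_1)=0.$$
Taking $\nu_1=\mathbf 1_q$ gives $\Psi(\nu_2)=\Psi(\mu)$. Taking $\nu_2=\mu$ gives $\Psi(\nu_1)=\Psi(\mathbf 1_q)$. In the original problem, therefore, $\upsilon(S)=\upsilon(\mathcal F)$ if $S$ is a WAXp, and $\upsilon(S)=\upsilon(\emptyset)$ otherwise. ∎

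### Proof of Proposition 2

Monotonicity and the range of $g_C$ follow from the definition. By minimality, $C\setminus\{i\}$ is not a WCXp, and $C$ contains no other CXp. Hence $g_C(\emptyset)=1$.

Feature $i$ is pivotal for $S\subseteq\mathcal F\setminus\{i\}$ iff $S$ is not a WCXp and $S\cup\{i\}$ contains a member of $\mathbb C_i$. The indicator of this event therefore equals
$$\sum_{C\in\mathbb C_i}\mathbf 1[C\setminus\{i\}\subseteq S]\;g_C(S\setminus C).$$
For the random set in (2), the two factors in each summand are independent, and the first has mean $p^{|C|-1}$. ∎

### Proof of Proposition 3

For $p=1$ both random variables equal the same constant, so assume $p<1$. By continuity, assume also $g>0$. The case $U=\emptyset$ is trivial.

*One element.* Let $|U|=1$. For $t\in[r,p]$, put $f_t=\mathbf E[g(X_p)\mid X_t]$ and $a=a(t)=1+\delta r/t$, so that $a'=-(a-1)/t$. It suffices to show that $\|f_t\|_{a(t)}$ is non-decreasing in $t$.

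The variable $f_t$ equals $y:=g(U)$ with probability $t$, and some value $x=x(t)\ge y$ otherwise. Its mean is constant, so $(1-t)x'=x-y$. Write $\mathrm{Ent}(W)=\mathbf E[W\ln W]-\mathbf E[W]\ln\mathbf E[W]$. Differentiating $\mathbf E[f_t^a]=ty^a+(1-t)x^a$ gives
$$a\,\mathbf E[f_t^a]\;\frac{d}{dt}\ln\|f_t\|_{a}=y^a-x^a+ax^{a-1}(x-y)-\frac{a-1}{at}\,\mathrm{Ent}(f_t^a).\tag{4}$$
For every $b>0$ we have $\mathrm{Ent}(W)\le\mathbf E[W\ln(W/b)-W+b]$. With $b=x^a$ and $u=(y/x)^a\in(0,1]$, this yields
$$\mathrm{Ent}(f_t^a)\le t\,x^a(u\ln u-u+1).$$
So the right side of (4) is at least $x^a\psi(u)$, where
$$\psi(u)=u-1+a(1-u^{1/a})-\frac{a-1}{a}(u\ln u-u+1).$$
Now $\psi(1)=\psi'(1)=0$, and $\psi''(u)=\frac{a-1}{a}\big(u^{1/a-2}-u^{-1}\big)\ge0$ on $(0,1]$. Hence $\psi\ge0$ on $(0,1]$, as required.

*Induction on $|U|$.* Put $a=1+\delta$ and $b=1+\delta r/p\le a$, and write $U=V\cup\{u\}$ with $u\notin V$. The conditional expectation is a composition $T_VT_u$ of averaging operators, acting on $V$ and on $u$ respectively. For each fixed state of $u$, the function $T_ug$ is non-negative and non-increasing on $2^V$. In the following norms, a coordinate has density $r$ if its operator has been applied, and density $p$ otherwise:
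$$\|T_VT_ug\|_a\le\big\|\,\|T_ug\|_{b,V}\big\|_{a,u}\le\big\|\,\|T_ug\|_{a,u}\big\|_{b,V}\le\|g\|_b.$$
The three steps use the induction hypothesis, Minkowski's integral inequality (as $a\ge b$), and the one-element case. ∎

### Proof of Proposition 4

Note that $\theta^k\ge1-\eta$ and $G(p_1)\ge1-mp_1\ge1-\eta$.

*Item 1.* The upper bound holds because $G$ is non-increasing. For the lower bound, let $p\le\theta$ lie in $(p_{j-1},p_j]$. Then $G(p_j)\ge(1-\eta)G(p/\theta)$. For $j\ge2$ this follows from $p_j\le p/\theta$, and for $j=1$ from $G\le1$. Thus,
$$Z^-\ge(1-\eta)\int_0^\theta kp^{k-1}G(p/\theta)\,dp=(1-\eta)\theta^kZ\ge(1-2\eta)Z.$$

For the other two items, imagine that the nodes with $g=0$ also receive children. All their descendants have $g=0$, so $\hat Z$ is unchanged. In this full tree, level $j$ has exactly $N_j$ nodes, and the sets along any branch are distributed as $X_{p_0},\dots,X_{p_J}$.

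*Item 2.* A node of level $j$ is actually created iff its parent has $g>0$. This has probability at most $L\,G(p_{j-1})$. Moreover, $p_j^kG(p_{j-1})\le2Z$ by (3), using $\theta^k\ge\frac12$ if $j\ge2$, and $G(p_1)\ge\frac12$ if $j=1$. So the expected number of nodes created at level $j$ is at most
$$2N\max\{1,p_j^k/z\}\cdot L\,G(p_{j-1})\le4NL.$$

*Item 3.* Put $a=1+\delta\le2$. Let $W_u$ be independent bounded variables, and let $\sigma_u$ be independent random signs. Symmetrization, Jensen's inequality and the subadditivity of $t\mapsto t^{a/2}$ give
$$\Big\|\sum_u(W_u-\mathbf EW_u)\Big\|_a^a\le2^a\,\mathbf E\Big|\sum_u\sigma_uW_u\Big|^a\le2^a\,\mathbf E\Big(\sum_uW_u^2\Big)^{a/2}\le2^a\sum_u\mathbf E|W_u|^a.\tag{5}$$
This is a form of the inequality of von Bahr and Esseen (1965).

Fix $j\ge1$. For $0\le l\le j$, let $f_l(Y)=\mathbf E[g(X_{p_j})\mid X_{p_l}=Y]$, and let $M_l$ be the average of $f_l$ over level $l$ of the full tree. Then $M_0=G(p_j)$ and $M_j=\hat G_j$.

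Let $1\le l\le j$ and $\rho=p_l/p_j$. Given the earlier levels, the nodes of level $l$ are independent, and $M_l$ has mean $M_{l-1}$. Apply (5) conditionally, and take expectations. Then use Proposition 3 and $0\le g\le1$, to obtain
$$\|M_l-M_{l-1}\|_a\le2N_l^{-\delta/a}\,\|f_l(X_{p_l})\|_a\le2N_l^{-\delta/a}\,G(p_j)^{1/(1+\delta\rho)}.$$

Put $B=\max\{1,p_j^k/z\}$ and $\alpha=a\rho/(1+\delta\rho)\in(0,1]$. We have $p_j^k\le zB$. By (3) and $z\ge Z$, we have $G(p_j)\le1/B$. Furthermore,
$$N_l\ge N\max\{1,\rho^kB\}\ge N(\rho^kB)^\alpha.$$
Since $1-1/(1+\delta\rho)=\alpha\delta/a$, it follows that
$$p_j^k\,\|M_l-M_{l-1}\|_a\le2z\Big(\frac{B^\alpha}{N_l}\Big)^{\delta/a}\le2z\Big(\frac{\rho^{-\alpha k}}{N}\Big)^{\delta/a}\le2z\Big(\frac{e^{ak/e}}{N}\Big)^{\delta/a}.$$
The last step uses $\alpha\le a\rho$ and $\rho\ln(1/\rho)\le1/e$. The weight of $\hat G_j$ in $\hat Z$ is at most $p_j^k$. Summing over the at most $J^2$ pairs $(j,l)$ proves the claim. ∎

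### Proof of Theorem 2

If $L=0$, return 0. Otherwise treat each $C\in\mathbb C_i$ as follows, writing $k$ for $|C|$. Put $\delta=\min\{1,\sqrt{(\ln R)/k}\}$ and $\pi=1/(8L(m+1))$. Let $N$ be an integer between $N^*$ and $2N^*$, where
$$N^*=e^{(1+\delta)k/e}\,\big(2J^2/(\eta\pi)\big)^{(1+\delta)/\delta}.$$
Run Split$(N,z)$ for $z=1,2^{-1},\dots,2^{-m}$, and keep the first result with $\hat Z\ge z/4$. If a run creates more than $4NLJ/\pi$ nodes, or no run yields such a result, stop and use $\hat Z=2^{-m}$. The output is the sum of $\hat Z/|C|$ over all $C$, and so it is always positive.

Call a run with $z\ge Z$ *bad* if it exceeds the node limit or has $|\hat Z-Z^-|>\eta z$. By Proposition 4 and Markov's inequality, such a run is bad with probability at most $2\pi$. Hence, with probability at least $3/4$, no run for any $C$ is bad. Assume this event.

The first run has $z\ge Z$. If a run with $z\ge Z$ returns $\hat Z<z/4$, then
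$$Z\le\frac{z/4+\eta z}{1-2\eta}<\frac z2,$$
so the next run also has $z\ge Z$. Since $Z\ge2^{-m}$, some run with $z\ge Z$ returns $\hat Z\ge z/4$. For that run, $Z\ge Z^-\ge z/4-\eta z\ge z/8$. Therefore,
$$|\hat Z-Z|\le\eta z+2\eta Z\le10\eta Z=\varepsilon Z.$$
By Proposition 2, the output has relative error $\varepsilon$.

The cost for each $C$ is $NR^{O(1)}=e^{(1+\delta)k/e}R^{O(1/\delta)}$, which is within the stated bound. We may take $1/\varepsilon$ to be an integer, and then all probabilities are rationals of polynomial length. Simulating them with fair coins changes the success probability by less than $1/12$, at polynomial cost per node. The bound $c^kR^{O(1)}$ follows from $\sqrt{k\ln R}\le tk+(\ln R)/t$, for a small constant $t>0$. ∎

### Proof of Theorem 3

Let $\mathcal F$ be the disjoint union of $C$ and $U$, where $|C|=k$ and $|U|=n=\lceil e(k+1)^2(k+2)\rceil$. Fix $i\in C$. Identify a boolean point with the set $S$ of its ones. For $H\subseteq U$ with $|H|=k^2$, define two monotone classifiers:

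- $\kappa_0(S)=1$ iff $C\subseteq S$ or $|S\cap U|\ge k^2$.
- $\kappa_H(S)=1$ iff $C\subseteq S$, or both $|S\cap U|\ge k^2$ and $S\cap H\ne\emptyset$.

The sample is $(\mathbf 0,0)$. For both classifiers, the WCXps are the sets classified as 1, and $\mathbb C_i=\{C\}$.

By Proposition 2, the score of $i$ for $\kappa_0$ is $\frac1k\mathbf E[T^k]$, where $T$ is the $k^2$-th smallest of $n$ uniform labels. By the moments of the beta distribution, this equals
$$\frac1k\prod_{j=0}^{k-1}\frac{k^2+j}{n+1+j}\le\frac1k\Big(\frac{k}{e(k+1)(k+2)}\Big)^k.$$
For $\kappa_H$ we have $g_C(Y)=1$ whenever $Y\cap H=\emptyset$. So the score is at least $I_k(k^2)\ge\frac1k(e(k+1))^{-k}$. The ratio of the two scores is at least $(1+2/k)^k>4$, and so a 2-approximation distinguishes the classifiers.

Choose $H$ uniformly at random. A fixed query $S$ receives different answers only if $|S\cap U|\ge k^2$ and $S\cap H=\emptyset$. Since $n\le e(k+2)^3$, this has probability at most
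$$(1-k^2/n)^{k^2}\le e^{-k^4/n}\le e^{-(k-6)/e}.$$
Run the algorithm on $\kappa_0$ and on $\kappa_H$ with the same random bits. The outputs differ with probability at least $1/3$. They can differ only if some query of the run on $\kappa_0$ receives different answers, and these queries are independent of $H$. A union bound gives the result. ∎

### Proof of Corollary 1

For each reachable leaf with a distinguishable output, collect the features on which its path is inconsistent with $\mathbf v$. The WCXps are exactly the supersets of these sets, so the CXps are the minimal ones among them (Huang et al. 2021). There are at most $s$ such sets, each of size at most $d$. Item 1 follows from Theorem 2.

For item 2, use instead the sets of features on which the distinguishable rows differ from $\mathbf v$. Estimate the terms of Proposition 2 with $|C|\le0.65m$ as in Theorem 2, with $c=1.45$. Compute each other term exactly, by enumerating the at most $2^{0.35m}$ subsets of $\mathcal F\setminus C$. Both $1.45^{0.65}$ and $2^{0.35}$ are below $1.28$. ∎

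### Proof of Proposition 5

Take a graph with $n$ vertices and edge set $E$. Let $r$ be least with $2^r>|E|+n$, and let $k=r+1$. For $0\le j\le n$, let $\mathcal H_j$ consist of $E$ and $j$ singletons on new elements. By Proposition 1, the tree $T(\mathcal H_j,r,k)$ has polynomial size and depth at most $r+2\le\log_2s+2$. The score of feature $k$ is
$$\int_0^1p^{k-1}(1-p)^jP_E(p)\,dp.$$
These numbers are the inner products, with weight $p^{k-1}$, of $P_E$ with a basis of the polynomials of degree at most $n$. Since $P_E$ has degree at most $n$, solving the Gram system recovers it in polynomial time. Finally, $2^nP_E(1/2)$ is the number of independent sets of the graph, which is #P-hard to compute (Valiant 1979).

The Banzhaf score of feature $k$ in $T(\mathcal H_0,r,k)$ is $2^{1-k}P_E(1/2)$. Counting independent sets has no FPRAS unless NP = RP (Dyer, Frieze, and Jerrum 2002). ∎

### Proof of Theorem 4

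*Hitting sets.* Let $t^*$ be the least size of a subset of $U$ that meets every member of $\mathcal H$. The set $X_p$ contains no member of $\mathcal H$ iff its complement is such a hitting set. Hence $(1-p)^{t^*}\le P_{\mathcal H}(p)\le2^{|U|}(1-p)^{t^*}$. Also, $I_k(j+1)/I_k(j)=(j+1)/(k+j+1)\le|U|/k$ for $j<|U|$. So, if $k\ge4^\lambda|U|$ and $t\ge0$ is an integer, Proposition 1 gives
$$t^*\le t\ \Rightarrow\ \mathsf{Sc}_A(k)\ge I_k(t),\qquad t^*\ge t+\frac{|U|}{\lambda}\ \Rightarrow\ \mathsf{Sc}_A(k)\le2^{-|U|}I_k(t).\tag{6}$$

**Item 1.** There are integer constants $\lambda$ and $D_0$ for which the following is NP-hard (Papadimitriou and Yannakakis 1991; Arora et al. 1998). Given $t$ and a graph with $n$ vertices and maximum degree at most $D_0$, distinguish whether its least vertex cover has size at most $t$ or at least $t+n/\lambda$.

Let $\mathcal H$ be the edge set, let $r$ be least with $2^r>|\mathcal H|$, and let $k=4^\lambda n$. The tree has size $O(n)$, and by (6) the two cases differ by a factor of $2^n$. This proves item 1.

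*Encoding a formula.* Items 2 and 3 use a common construction. Take a $w$-CNF on $n$ variables, and a constant $\beta$. Divide the variables into $\beta$ blocks of size at most $b=\lceil n/\beta\rceil$. Let $h\ge b$ and $0<\xi\le\frac12$, and put $Q=\lceil4^{1/\xi}\rceil$.

A word in $[Q]^h$ agrees in more than $\xi h$ positions with at most $2^hQ^{(1-\xi)h}$ words. Since $Q^{\xi h}2^{-h}\ge2^b$, a greedy search finds $2^b$ words, any two of which agree in at most $\xi h$ positions. View each word as an $h$-element subset of $[h]\times[Q]$. Let $U$ consist of one copy of $[h]\times[Q]$ per block, and encode the assignments to each block by distinct words in its copy.

Given $Y\subseteq U$, an assignment to a block is *available* if its word is disjoint from $Y$. For a non-empty set $\mathcal B$ of at most $w$ blocks, $Y$ *passes test* $\mathcal B$ if one can choose an available assignment for each block in $\mathcal B$ so as to satisfy all clauses whose variables lie in these blocks. Call $Y$ *feasible* if it passes all tests. There are at most $\beta^w$ tests.

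Let $\mathcal H$ contain, for each $\mathcal B$, all sets that lie in the copies belonging to $\mathcal B$ and fail test $\mathcal B$. Failure is preserved by supersets and depends only on those copies. So $Y$ is feasible iff it contains no member of $\mathcal H$. If $\emptyset\in\mathcal H$, the formula is unsatisfiable and is rejected at once. Otherwise we build $T(\mathcal H,r,k)$, with $\ell=wQh$ and $r=wQh+\lceil w\log_2\beta\rceil+1$.

Below, $w$, $Q$ and $h/b$ are constants that do not depend on $\beta$, and $k=O(n)$ for each fixed $\beta$. Hence, for large $n$, the size of the tree and the time to build it are at most $2^{C_1n/\beta}$, with $C_1$ independent of $\beta$.

If the formula is satisfiable, the words of a satisfying assignment form a hitting set of size $\beta h$. Therefore,
$$\mathsf{Sc}_A(k)\ge I_k(\beta h).\tag{7}$$

**Item 2.** Take $w=3$, $\xi=\frac12$ and $h=b$, so that $Q=16$ and $|U|=16\beta b$. Suppose that the formula is unsatisfiable. The complement of a hitting set is feasible, so the hitting set contains a word of every block. It contains two words of some block, since otherwise the unique available assignments would satisfy all clauses. Hence
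$$t^*\ge\beta h+\frac h2=\beta h+\frac{|U|}{32\beta}.$$
Take $k=4^{32\beta}|U|$. By (6), a 2-approximation decides satisfiability. The tree has depth at most $k$ and size at least $2^{48b}$, so its depth is at most $K\log_2s$ for $K=\beta4^{32\beta}$. An algorithm of time $O(s^D)$ for these trees would solve 3-SAT in time $O(2^{(D+1)C_1n/\beta})$. For $\beta$ large enough in terms of $D$, this contradicts ETH.

**Item 3.** We may assume $c>1$. Since $e\ln c<1$, there are $\gamma\in(0,1)$ and $\zeta>0$, depending only on $c$, such that $(1+2\gamma)e\ln c=1-2\zeta$. Put $\chi=(1+2\gamma)e\ln2$. Choose integers $\lambda\ge2$ and $F\ge3$ so large that
$$\frac{1+2\gamma}{\chi+\lambda}>\frac{1+\gamma}{\lambda}\qquad\text{and}\qquad2^{1-\gamma(F-2)}\le e^{-\Delta w}.\tag{8}$$
Use the construction with $h=\lambda b$, $\xi=1/F^2$ and $k=\lceil\chi\beta b\rceil$. We show that, for a random formula and any fixed $\beta$,
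$$\mathbf E\Big[\int_0^1p^{k-1}P_{\mathcal H}(p)\,dp\Big]=o\big(I_k(\beta h)\big).\tag{9}$$
Split the integral at $p_*=(1+\gamma)(\ln2)/\lambda$.

*The range $p\le p_*$.* It contributes at most $p_*^k/k$. On the other hand, by (1),
$$k\,I_k(\beta h)\ge\Big(\frac{k}{e(k+\beta h)}\Big)^k\ge\Big(\frac{(1+2\gamma)\ln2}{\chi+\lambda}\Big)^k.$$
By (8), the contribution is $o(I_k(\beta h))$.

*The range $p>p_*$.* Put $y=(1-p)^h\le2^{-(1+\gamma)b}$. For $Y=X_p$, a given block has an available assignment with probability at most $2^by$. Call a block *crowded* if it has at least $F$ available assignments. Any $F$ words cover at least $Fh-\binom F2\xi h\ge(F-1)h$ elements. So, by (8), a given block is crowded with probability at most
$$2^{Fb}y^{F-1}\le2^by\cdot2^{b(1-\gamma(F-2))}\le2^by\,e^{-\Delta wb}.$$

Now fix a set $Y$, and consider the randomness of the formula. If some block has no available assignment, then $Y$ is not feasible. Otherwise, let $j$ be the number of crowded blocks. If $Y$ is feasible, then every test without crowded blocks has a successful choice of assignments. There are at most $C_2=F^{w\beta^w}$ ways of making a choice for all these tests, and these ways depend only on $Y$.

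Fix one of them. A random clause avoids the crowded blocks with probability at least $1-wjb/n$. In that case, given its variables, it is falsified with probability $2^{-w}$ by the choice made for its own set of blocks. The clauses are independent, so
$$\mathbf P(Y\text{ is feasible})\le C_2\,e^{-\Delta n+\Delta wjb}.$$
(The bound is trivial if $wjb>n$.) Now average over $Y=X_p$. The blocks are independent, and $\beta b\le n+\beta$, so
$$\mathbf E[P_{\mathcal H}(p)]\le C_2\,e^{-\Delta n}\big(2^by+e^{\Delta wb}\cdot2^by\,e^{-\Delta wb}\big)^\beta\le C_2\,4^\beta\,(2e^{-\Delta})^n\,(1-p)^{\beta h}.$$
Since $\Delta>\ln2$, this range also contributes $o(I_k(\beta h))$. This proves (9).

By Markov's inequality, all but an $o(1)$ fraction of the formulas are rejected at once or have $\mathsf{Sc}_A(k)<I_k(\beta h)/4$. Accept a formula iff the 2-approximation is at least $I_k(\beta h)/2$. By (7), this algorithm refutes the random formulas.

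Finally, choose $\beta$ so large that $k\ge r+\ell$ for large $n$, and that both the construction time and the factor $s^{O(1)}$ are at most $2^{\zeta n}$. The depth is then at most $k$, and $c^k=O(2^{(1-2\zeta)n})$. The total time is $O(2^{(1-\zeta)n})$. ∎

## References

Arenas, M.; Rodriguez-Reveco, R.; and Schild, M. A. 2027. A Spectral Theory of Explanations: Connecting SHAP Values with Formal Explanations. arXiv:2612.40833.

Arora, S.; Lund, C.; Motwani, R.; Sudan, M.; and Szegedy, M. 1998. Proof Verification and the Hardness of Approximation Problems. *J. ACM*, 45(3).

Aziz, H.; and de Keijzer, B. 2014. Shapley Meets Shapley. In *STACS*.

Botev, Z. I.; L'Ecuyer, P.; Rubino, G.; Simard, R.; and Tuffin, B. 2013. Static Network Reliability Estimation via Generalized Splitting. *INFORMS J. Comput.*, 25(1).

Chang, F. 2026. A Hypercontractive Proof of the Sharp Bound for Cancellative Pairs. arXiv:2609.09105.

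Dyer, M.; Frieze, A.; and Jerrum, M. 2002. On Counting Independent Sets in Sparse Graphs. *SIAM J. Comput.*, 31(5).

Gross, L. 1975. Logarithmic Sobolev Inequalities. *Amer. J. Math.*, 97(4).

Huang, X.; Izza, Y.; Ignatiev, A.; and Marques-Silva, J. 2021. On Efficiently Explaining Graph-Based Classifiers. In *KR*.

Huang, X.; Létoffé, O.; and Marques-Silva, J. 2025. Rigorous Feature Importance Scores Based on Shapley Value and Banzhaf Index. arXiv:2508.11959.

Huang, X.; and Marques-Silva, J. 2024. On the Failings of Shapley Values for Explainability. *Int. J. Approx. Reason.*, 109112.

Huang, X.; and van Bremen, T. 2026. Quantifying Feature Criticality in Decision Trees: Complexity and Algorithms. arXiv:2612.12674.

Impagliazzo, R.; and Paturi, R. 2001. On the Complexity of k-SAT. *J. Comput. Syst. Sci.*, 62(2).

Kahn, H.; and Harris, T. E. 1951. Estimation of Particle Transmission by Random Sampling. *Nat. Bur. Standards Appl. Math. Ser.*, 12.

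Karp, R. M.; Luby, M.; and Madras, N. 1989. Monte-Carlo Approximation Algorithms for Enumeration Problems. *J. Algorithms*, 10(3).

Létoffé, O.; Huang, X.; and Marques-Silva, J. 2025. Towards Trustable SHAP Scores. In *AAAI*. arXiv:2405.00076.

Liben-Nowell, D.; Sharp, A.; Wexler, T.; and Woods, K. 2012. Computing Shapley Value in Supermodular Coalitional Games. In *COCOON*.

Lincoln, A.; and Yedidia, A. 2020. Faster Random k-CNF Satisfiability. In *ICALP*.

Livshits, E.; Bertossi, L.; Kimelfeld, B.; and Sebag, M. 2021. The Shapley Value of Tuples in Query Answering. *Log. Methods Comput. Sci.*, 17(3).

Lundberg, S. M.; and Lee, S. 2017. A Unified Approach to Interpreting Model Predictions. In *NeurIPS*.

Marques-Silva, J.; Huang, X.; and Létoffé, O. 2025. The Explanation Game – Rekindled. arXiv:2501.11429.

Nourdin, I.; Peccati, G.; and Yang, X. 2020. Restricted Hypercontractivity on the Poisson Space. *Proc. Amer. Math. Soc.*, 148. arXiv:1904.08211.

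Owen, G. 1972. Multilinear Extensions of Games. *Management Science*, 18(5).

Papadimitriou, C. H.; and Yannakakis, M. 1991. Optimization, Approximation, and Complexity Classes. *J. Comput. Syst. Sci.*, 43(3).

Valiant, L. G. 1979. The Complexity of Enumeration and Reliability Problems. *SIAM J. Comput.*, 8(3).

von Bahr, B.; and Esseen, C.-G. 1965. Inequalities for the r-th Absolute Moment of a Sum of Random Variables, 1 ≤ r ≤ 2. *Ann. Math. Statist.*, 36(1).

Vyas, N.; and Williams, R. 2021. On Super Strong ETH. *J. Artif. Intell. Res.*, 70.
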